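# A Universal Sample Lower Bound for Efficiently Learning Gaussian Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples polynomial-time algorithms need to learn low-dimensional models under the Gaussian distribution. Suppose that, given its label, an example in $\mathbb R^d$ is standard Gaussian outside a hidden subspace of polylogarithmic dimension, with an efficiently computable and polynomially bounded likelihood ratio. Let $\Delta$ be its $L^1$ distance from the standard Gaussian, in root mean square over the labels. Assuming subexponential circular security of Ring-LWE, we prove that in *every* such model, finding a direction correlated with the subspace in polynomial time requires $d^{1-o(1)}/\Delta^2$ samples. A linear estimator attains this bound in every monotone single-index model.

In particular, efficiently learning Gaussian halfspaces with Random Classification Noise of any fixed positive rate, to inverse-polynomial excess error $\epsilon$, takes $d^{1-o(1)}/\epsilon^2$ samples, although $\widetilde O(d/\epsilon)$ suffice statistically. Previous lower bounds for this problem were smaller by a factor of $\sqrt d$ and applied only to restricted algorithms. We also obtain a tight gap with no noise at all, for halfspace truncation.

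## 1 Introduction

A halfspace on $\mathbb R^d$ is a function $f(x)=\mathrm{sign}(w\cdot x-t)$. Under Random Classification Noise (RCN) [AL88], a learner sees examples whose labels have been flipped independently with probability $\eta<1/2$, and seeks a hypothesis with error at most $\eta+\epsilon$. For Gaussian examples and fixed $\eta$, empirical risk minimization needs only $\widetilde O(d/\epsilon)$ samples [MN06].

**The Price of Efficiency.** Diakonikolas, Diakonikolas, Kane, Wang and Zarifis [DDKWZ23a] gave a polynomial-time learner that uses $\widetilde O(d/\epsilon+d/\max\{p,\epsilon\}^2)$ samples, where the bias $p$ is the mass of the smaller class. They also showed that Statistical Query (SQ) algorithms and low-degree tests need about $\sqrt d/\max\{p,\epsilon\}^2$ samples. They left three problems open: closing the $\sqrt d$ gap, proving matching hardness under a cryptographic assumption, and understanding such tradeoffs in other problems with random label noise. All three are instances of one question:

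> *What property of a learning problem forces efficient algorithms to use more data?*

We identify such a property. A rare class can be very informative while moving the label-conditional distributions very little in total variation. We show that efficient algorithms always pay the inverse square of this distance, times the dimension, whatever the target and the noise.

### 1.1 Our Results

All densities are taken with respect to the standard Gaussian $\mathcal N$. Let $A$ be a law on $\mathbb R^m$ and let $V\in\mathbb R^{d\times m}$ have orthonormal columns. We write $x\sim P_{A,V}$ if $V^\top x\sim A$ and the component of $x$ orthogonal to $V$ is an independent standard Gaussian.

**Definition 1.1 (Hidden-Subspace Model).** A *model* consists of a distribution of labels $y$ and a density $L_y$ on $\mathbb R^m$ for each label. An example is drawn by picking $y$ and then $x\sim P_{L_y,V}$. The *signal* $\Delta$ of the model is given by
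$$\Delta_y=\mathbb E_{\zeta\sim\mathcal N}|L_y(\zeta)-1|,\qquad \Delta^2=\mathbb E_y[\Delta_y^2].$$
A sequence of models indexed by $d$ is *explicit* if $m\le\mathrm{polylog}(d)$, $L_y\le\mathrm{poly}(d)$, and polynomial-size circuits can sample $y$ and evaluate $L_y$ to within $2^{-d}$ outside a set of Gaussian measure $2^{-d}$.

Gaussian multi-index models, in which $x\sim\mathcal N$ and $y$ depends only on $V^\top x$, are the case $\mathbb E_yL_y\equiv1$. There $L_y\le1/\Pr[y]$ for discrete labels.

Our assumption is that Ring-LWE encryption [LPR10] hides its key when quadratic functions of the key are encrypted. Assumptions of this type underlie lattice-based fully homomorphic encryption [Gen09, BV11, MV24]. For $N$ a power of two, fix a prime $q\equiv1\pmod{2N}$ with $\log q=\Theta(\log^4N)$, which exists by Linnik's theorem. Let $R_q=\mathbb Z_q[X]/(X^N+1)$. An encryption of $\mu\in R_q$ under $s\in R_q$ is a pair $(\mathsf a,\mathsf as+\mu+e)$, where $\mathsf a$ is uniform and $e$ has independent coefficients drawn from a distribution $\chi$. Let $\sigma_1,\sigma_2,\dots$ be the bits of the coefficients of $s$, and let $\sigma_0=1$.

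**Assumption 1.2 (Circular Ring-LWE).** For some key distribution and some symmetric, efficiently samplable $\chi$ on $[-N,N]\cap\mathbb Z$, the following holds. Consider an oracle that returns fresh encryptions of $0$ and of the values $2^t\sigma_i\sigma_j$. Every non-uniform algorithm with this oracle and running time $2^{N^{0.51}}$ finds $s$ with probability $o(1)$.

The best attacks we know take time $2^{N/\mathrm{polylog}(N)}$. The assumption is not known to follow from Ring-LWE without key-dependent messages.

**Theorem 1.3 (Main Result).** *Suppose Assumption 1.2 holds. Fix $\delta>0$ and any explicit model, and let $V$ be uniformly random. If a $\mathrm{poly}(d)$-time algorithm receives $n\le d^{1-\delta}/\Delta^2$ examples and outputs a unit vector $\hat v$, then $\|V^\top\hat v\|\to0$ in probability.*

Some bound on $L_y$ is necessary: if a $\Delta$ fraction of the examples lie very far out along $V$, one of them reveals a hidden direction. The next theorem shows that the lower bound is tight for a large class of models.

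**Theorem 1.4 (Linear Estimators Are Optimal for Monotone Models).** *Consider an explicit model with $m=1$ and $\Delta\ge d^{-O(1)}$ in which every $L_y$ is monotone. A label-weighted average of $O(d/\Delta^2)$ examples has correlation at least $0.9$ with $V$, with probability at least $0.9$. Under Assumption 1.2, no polynomial-time algorithm improves this sample size by a factor $d^{\Omega(1)}$.*

This covers binary models in which $\Pr[y=1\mid x]$ is monotone in $w\cdot x$, such as logistic or probit regression with a large intercept and class-dependent label noise. For halfspaces we obtain the following.

**Corollary 1.5 (Halfspaces with RCN).** *Suppose Assumption 1.2 holds and fix $\delta,c\in(0,1)$. Let $\eta\in[0,1/2)$ and $p=o(1)$ satisfy $g:=(1-2\eta)p\ge d^{-O(1)}$. No polynomial-time algorithm, proper or improper, learns $p$-biased Gaussian halfspaces with noise rate $\eta$ to error $\eta+(1-c)g$, with constant probability, from*
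$$d^{1-\delta}\,(\eta+g)/g^2\quad\text{examples.}$$

A constant hypothesis has error $\eta+g$, so this rules out any constant-factor improvement in the excess error. For fixed $\eta>0$, it shows that the term $d/p^2$ in [DDKWZ23a] is optimal up to a factor $d^{o(1)}$. Taking $g=2\epsilon$ gives $d^{1-o(1)}/\epsilon^2$. The same bound holds for finding a relevant direction of *any* explicit $p$-biased concept that depends on polylogarithmically many directions.

**Corollary 1.6 (A Gap Without Noise).** *Let $d^{-O(1)}\le p\le1/2$, and draw points from $\mathcal N$ conditioned on avoiding an unknown halfspace of mass $p$. A vector with constant correlation with its normal can be found from $\widetilde O(d/p)$ points. Under Assumption 1.2, the number of points needed in polynomial time is $d^{1\pm o(1)}/p^2$.*

### 1.2 Our Techniques

For RCN halfspaces, $O(\sqrt d/p^2)$ samples suffice to test whether the labels depend on the examples [DDKWZ23a]. So we cannot argue that the data look like noise. Instead we generate correctly distributed data for a subspace that encodes the key.

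**Encrypted Sampling.** We split the key into short shares. Each share points to one of $d^{o(1)}$ candidate coordinates in its own block, and the hidden direction is mostly the sum of the true candidates. Every candidate decrypts a common ciphertext with its own value of the share, and uses the result to select an entry of a Gaussian table. False candidates receive independent Gaussians. The true ones can be steered, because the plaintext is computed homomorphically from their tables.

The ring structure confines the decryption noise to a small code of large distance. We can therefore favor or forbid one point at the cost of doing the same to $d^{o(1)}$ nearly random points. This produces a density $L(1+H)$, where $L$ is the target and $H$ has size $d^{o(1)}\mathbb E|L-1|$. This is where total variation enters.

**Hiding the Error.** An error of size $\Delta$ can be visible in $1/\Delta^2$ examples. However, a random rotation hides the part of degree at least two in the directions orthogonal to $V$ for $d^{1-o(1)}/\Delta^2$ examples. We cancel the remaining part. Terms involving many blocks are cancelled under encryption. Terms involving few blocks are cancelled in the clear, using a small public component of $V$.

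**Centering.** The sampler cannot create a nonzero mean, since that would reveal the key. We create the mean along a public direction weakly correlated with $V$, and absorb the excess in new coordinates. Conditioning on that direction creates a new mean, but a polynomially smaller one, so a constant number of rounds suffices.

### 1.3 Related and Prior Work

The closest work is [DDKWZ23a]. Similar SQ bounds are known for margin halfspaces [DDKWZ23b] and for regression with oblivious contamination [DGKLP25]. See [MMV26] for recent algorithms for biased halfspaces. The distributions $P_{A,V}$ come from [DKS17]. SQ and low-degree tradeoffs for general index models appear in [DPLB24, LM26].

Cryptographic sample-size gaps go back to [DGR99], for specially designed classes. Reductions from planted-clique-type conjectures give polynomial gaps for sparse problems, including universality results [BB20, LBP25]. Lattice assumptions give superpolynomial hardness for Gaussian mixtures [BRST21] and for halfspaces with Massart or agnostic noise [DKMR22, DKR23, Tie23]. We know of no earlier reduction that gives the gap for Gaussian halfspaces with RCN.

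Lemma 2.1 adapts standard bootstrapping by branching programs [Gen09, BV14, CGGI20]. Amplifying key-dependent security in this way is known [BHHI10, MV24]; we include a proof because we need the exact noise law. Creating correlations by local decryption is in the spirit of spooky encryption [DHRW16].

### 1.4 Preliminaries

**Parameters.** Throughout, $\delta\in(0,1)$ and $C\ge2$ are constants. Estimates are uniform over the key and over all inputs satisfying the stated hypotheses. *Negligible* means $d^{-\omega(1)}$, and $\widetilde O$ hides $\mathrm{polylog}(d)$ factors. Let $\lambda=\log\log d$. Choose powers of two $k=\Theta(\lambda^{-2}\log d)$ and $b=\Theta(\lambda^{-5}\log d)$, and set
$$N=kb,\quad \alpha=\lambda^{-1/2},\quad \beta=\sqrt{(1-\alpha^2)/k},\quad r=\lfloor\alpha^2k\rfloor,\quad \Lambda=m\log d.$$
Since $\log q=\Theta(\lambda^4)$,
$$N^k=d^{o(1)},\qquad q^b=d^{o(1)},\qquad q^r=d^{\omega(1)},\qquad q^k=d^{O(\lambda^2)}.\tag{1}$$
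An algorithm is *fast* if it runs in time $d^{\lambda^{O(1)}}$, which is less than $2^{N^{0.51}}$. A vector in $\mathbb R^m$ with polynomially bounded density has norm at most $\Lambda$, except with probability $e^{-\Omega(\log^2d)}$.

**Moment Bounds.** We write $Y\prec t$ if $\|Y\|_\tau\le d^{o(1)}t$ for every fixed $\tau$. This relation respects products, conditional expectations, and sums of $d^{o(1)}$ terms. If $Y\prec t$ and $\gamma>0$ is fixed, every fixed norm of $Y\mathbf 1\{|Y|>d^\gamma t\}$ is a negligible multiple of $t$. Splitting on this event shows that, for $\Delta\ge d^{-O(1)}$,
$$|X|\le d^{O(1)},\quad \mathbb E[|X|\mid\mathcal G]\prec\Delta,\quad Y\prec t\quad\Longrightarrow\quad \mathbb E[XY\mid\mathcal G]\prec\Delta t.\tag{2}$$

**Gaussian Analysis** (see [Jan97, OD14]). Let $f$ be a function of independent Gaussians $a,z_1,\dots,z_k\in\mathbb R^m$. For $S\subseteq[k]$, put $\mathbb E_Sf=\mathbb E[f\mid a,z_S]$ and $f^{=S}=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\mathbb E_{S'}f$. These components are orthogonal and sum to $f$. Let $f^{\le r}=\sum_{|S|\le r}f^{=S}$ and $f^{>r}=f-f^{\le r}$. We call $f$ *high-order* if $f^{\le r}=0$.

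Hypercontractivity states that $\|U_\varrho f\|_\tau\le\|f\|_{1+\varrho^2(\tau-1)}$ for the Gaussian noise operator $U_\varrho$. It implies $\|f\|_\tau\le(\tau-1)^{\ell/2}\|f\|_2$ for polynomials of degree $\ell$ and $\tau\geq2$.

**Precision.** We describe the reduction with exact real numbers. Each number it needs comes from the $L_y$ through a bounded number of nested expectations. After truncating Gaussian tails, the integrands can be evaluated fast, and their sizes and their Lipschitz constants in the inner expectations are $d^{\lambda^{O(1)}}$. Sampling therefore gives a fast estimate to within $d^{-\lambda^K}$, for any constant $K$. The estimates serve only as probabilities, as upper bounds, or as shifts in identities that hold for every shift. The resulting errors are negligible.

## 2 Shared Decryption from Circular Ring-LWE

All algorithms in Sections 2–4 have access to the oracle of Assumption 1.2.

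**Lemma 2.1.** *Given a Boolean circuit $\mathcal C$ with $\mathcal C(s)\in R_q$, one can sample $(\mathsf a,\mathsf as+\mathcal C(s)+e)$ in time $\mathrm{poly}(|\mathcal C|,q)$. Here $\mathsf a$ is uniform and $e$ is independent of $\mathsf a$. The law of $e$ is fixed and samplable, and $\|e\|_\infty\le N^7/2$.*

*Proof.* Let $N'=N\lceil\log_2q\rceil$ be the number of key bits. The *phase* $\mathrm{ph}(\mathsf a,\mathsf b)=\mathsf b-\mathsf as$ of a known pair is a known affine function of $\sigma$.

*Quadratic functions.* A quadratic polynomial $f(\sigma)$ over $R_q$ is a sum of at most $(N'+1)^3$ terms $X^h2^t\sigma_i\sigma_j$. For each term, multiply a fresh oracle ciphertext by $X^h$. Add the results, padding with encryptions of zero to exactly $T=(N'+1)^3+1$ summands. Since $\chi$ is symmetric, the phase is $f(\sigma)$ plus a sum of $T$ fresh errors. The first component is uniform and independent of all errors and of the past.

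*Table lookups.* Let $\ell(\sigma)=\ell_0+\sum_i\ell_i\sigma_i$ be an affine form over $\mathbb Z_q$, and let $\Phi:\mathbb Z_q\to R_q$. For $x\in\mathbb Z_q$, put $c_{N',x}=(0,\Phi(x))$. For $i=N',\dots,1$, obtain $c_{i-1,x}$ by applying the first step to
$$(1-\sigma_i)\,\mathrm{ph}(c_{i,x})+\sigma_i\,\mathrm{ph}(c_{i,x+\ell_i}).$$
The phase of $c_{0,\ell_0}$ is $\Phi(\ell(\sigma))$ plus exactly $N'T$ fresh errors.

*Circuits.* Represent a bit $w$ by an affine form whose value is within $q/20$ of $w\lfloor q/4\rfloor$. The input bits have such forms. The sum of two forms determines the NAND of their bits. So one lookup, followed by taking the constant coefficient of the phase, evaluates a gate. Finally, use one lookup for each of the $N'$ output bits to give it its place value, and add the results. The error is a sum of exactly $N'^2T$ fresh errors, so its coefficients are at most $N^6\,\mathrm{polylog}(N)$. ∎

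**Proposition 2.2.** *There are a linear bijection $s\mapsto(u_1,\dots,u_k)\in(\mathbb Z_q^b)^k$, a set $\mathcal E\subseteq\mathbb Z_q^k$, and a samplable random vector $\nu\in\mathcal E$ with the following properties.*

1. *$|\mathcal E|=d^{o(1)}$, and distinct elements of $\mathcal E$ agree in fewer than $r$ coordinates.*
2. *Any three coordinates of $\nu$ take each value with probability $(1\pm d^{-\omega(1)})q^{-3}$.*
3. *Given a circuit with output $\mu=\mathcal C(s)\in\mathbb Z_q^k$, one can sample in time $\mathrm{poly}(|\mathcal C|,q)$ affine maps $\phi_j:\mathbb Z_q^b\to\mathbb Z_q$ with $\phi_j(u_j)=\mu_j+\nu_j$. Their linear parts are uniform and independent of the fresh copy of $\nu$.*
4. *A fast algorithm recovers $s$ from any $r$ of the shares $u_j$, with probability $1-o(1)$.*

*Proof.* Put $Y=X^b$, and let $\omega_1,\dots,\omega_k\in\mathbb Z_q$ be the roots of $Y^k+1$. Write $s=\sum_{t<b}X^ts_t(Y)$ and set $u_j=(s_t(\omega_j))_{t<b}$.

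Apply Lemma 2.1 to the polynomial in $Y$ with values $\mu_j$ at $\omega_j$. Let $\pi$ be the projection that keeps only the powers of $Y$. Then $\pi(\mathsf as)=\sum_t\pi(\mathsf aX^t)s_t$, and the elements $\pi(\mathsf aX^t)$ are independent and uniform. Apply $\pi$ to the second component of the ciphertext, and add to each of its $k$ coefficients an independent sum of $N$ fair bits. Evaluating at $\omega_j$ gives (3) with $\nu_j=e(\omega_j)$, where now $\deg e<k$ and $\|e\|_\infty\le N^7$. Let $\mathcal E$ be the set of evaluation vectors of all such $e$.

We use the following norm bound. If a nonzero $e\in\mathbb Z[Y]$ of degree less than $k$ vanishes modulo $q$ at $t$ of the roots, then
$$q^t\le\|e\|_2^k.\tag{3}$$
Indeed, multiplication by $e$ modulo $Y^k+1$ is an integer matrix. It is nonsingular because $Y^k+1$ is irreducible over $\mathbb Q$, and it has corank $t$ modulo $q$. So $q^t$ divides its determinant, which is at most $\|e\|_2^k$ in absolute value by Hadamard's inequality. Applying this to differences and using the parameter bounds (1) proves property 1.

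For property 2, consider a nonzero combination $\sum_{j\in S}c_j\nu_j=\sum_tx_te_t$ with $|S|=3$. Here $x_t\equiv\sum_{j\in S}c_j\omega_j^t$ and $|x_t|\le q/2$. The polynomial $\sum_tx_tY^t$ is nonzero. By summing geometric series, it vanishes at every root other than the $\omega_j^{-1}$, $j\in S$. The norm bound gives $\|x\|_2\ge q^{1-3/k}\ge q/2$. The added bits therefore bound the corresponding Fourier coefficient by
$$\prod_t|\cos(\pi x_t/q)|^N\le e^{-N\pi^2/8}.$$
This remains negligible after multiplication by $q^3$, so Fourier inversion applies.

For property 4, use property 3 with $\mu=0$. The known shares give $r$ coordinates of $\nu$, which determine $\nu$. This yields a uniformly random exact linear equation for each $u_j$. Repeat $N$ times and solve. ∎

## 3 Generating Centered Examples

Let $\mathcal X$ be the space of vectors $x=(a,(\xi_{j,u}))$, where $j\in[k]$, $u\in\mathbb Z_q^b$, and $a,\xi_{j,u}\in\mathbb R^m$. Its dimension is $d^{o(1)}$. The *true* candidates are $z_j=\xi_{j,u_j}$, and the others are *false*. Define a matrix $V_s$ with orthonormal columns by
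$$V_s^\top x=\zeta:=\alpha a+\beta\sum_jz_j.$$

A *generator* for laws $A_1,\dots,A_n$ in dimension $d'$ is a fast algorithm that outputs $x_1,\dots,x_n\in\mathbb R^{d'}$ and matrices $T_0,T_1,\Gamma$ with $\|T_0\|=o(1)$ and $\|T_1\|,\|\Gamma\|\le1$. We require that for every key $s$, the tuple
$$(T_0+T_1V_s\Gamma,\ x_1,\dots,x_n)$$
be within total variation distance $o(1)$ of a uniform $V$ together with independent $x_i\sim P_{A_i,V}$.

**Proposition 3.1.** *Let $n\le d^C$ and $d/\mathrm{polylog}(d)\le d'\le d$. Suppose that densities $L_i$ and numbers $\Delta_i\in[d^{-C},d^{-\delta/5}]$ satisfy*
$$L_i\le d^C,\qquad \mathbb E|L_i-1|\le\Delta_i,\qquad \|\mathrm{mean}(L_i)\|\le d^{-4C},\qquad \sum_i\Delta_i^2\le d^{1-\delta+o(1)}.$$
*Then there is a generator for $L_1,\dots,L_n$ in dimension $d'$.*

Until the final step of the proof, we fix one index $i$ and drop it. We view $L$ and $h=|L-1|$ as functions of $(a,z)$ through $\zeta$.

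### 3.1 The Encrypted Sampler

Consider a table of independent Gaussians $\rho_{j,c}\in\mathbb R^m$, for $j\in[k]$ and $c\in\mathbb Z_q$. For a function $f(a,z)$ and $w,\mu\in\mathbb Z_q^k$, write
$$f[w]=f(a,\rho_{1,w_1},\dots,\rho_{k,w_k}),\qquad \Sigma f(\mu)=\sum_{\nu'\in\mathcal E}f[\mu+\nu'].$$
A bar denotes the average over $\mathbb Z_q^k$.

**Lemma 3.2.** *We have $\mathbb E_Sh\prec\Delta$ for $|S|\le r$, and $\bar h\prec\Delta$.*

*Proof.* Fix an integer $\tau\geq2$. The variable $\mathbb E_Sh$ is distributed as $U_\varrho h$, where $\varrho^2=\alpha^2+|S|\beta^2\le2\alpha^2$. Put $\gamma=2\alpha^2\tau=o(1)$. Hypercontractivity gives
$$\|\mathbb E_Sh\|_\tau\le\|h\|_{1+\gamma}\le(\Delta d^{C\gamma})^{1/(1+\gamma)}\le\Delta d^{2C\gamma}.$$
Next, $\mathbb E\bar h^\tau=\mathbb E\prod_{t\le\tau}h[w^t]$ for independent uniform $w^t$. Let $S_t$ be the set of coordinates where $w^t$ agrees with some other $w^{t'}$. Integrating out the table entries that are used only once replaces the $t$-th factor by $\mathbb E_{S_t}h$. If all $|S_t|\le r$, Hölder's inequality bounds the expectation by $(d^{o(1)}\Delta)^\tau$. The other case contributes at most $d^{C\tau}\cdot\tau2^k(\tau/q)^r$, which is negligible. ∎

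For a high-order function $G(a,z)$, define weights on plaintexts by
$$P(\mu)=\Big(\prod_{\nu'\in\mathcal E}\min\{L[\mu+\nu'],1\}\Big)\cdot\max_{\nu'\in\mathcal E}\max\{L[\mu+\nu'],1\},$$
$$W_0=\frac{P}{\max\{\bar P,1/2\}},\qquad Y_G=\Sigma G-\overline{W_0\,\Sigma G},\qquad W_G=W_0(1+Y_G).$$

> **Algorithm 1 (Encrypted Sampler).** Input: a high-order function $G$, and a function $\Psi$ on $\mathcal X$.
>
> 1. Draw independent Gaussians $a$ and $\rho_{j,u,c}$, for all $j\in[k]$, $u\in\mathbb Z_q^b$, $c\in\mathbb Z_q$.
> 2. Build a circuit, with random coins hard-wired, that on input $s$ forms the table $\rho_{j,c}=\rho_{j,u_j,c}$ and outputs $\mu$ with probability proportional to $\max\{W_G(\mu),0\}$. It outputs $0$ if no weight is positive.
> 3. Obtain $\phi_1,\dots,\phi_k$ from Proposition 2.2. Set $\xi_{j,u}=\rho_{j,u,\phi_j(u)}$ and $x=(a,\xi)$.
> 4. Return $x$ with probability $(1+\Psi(x))/2$, clipped to $[0,1]$. Otherwise restart.

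**Lemma 3.3.** *There are a function $E(a,z)\prec\Delta$ and a linear map $\mathcal R$ on high-order functions, neither depending on $s$, such that $G\prec t$ implies $\mathcal RG\prec\Delta t$. Moreover, for $G\prec\Delta$, the function*
$$F=L\,(1+E+G+\mathcal RG)$$
*is negligibly close in $L^1$ to the density of $x$ in Step 3, and $\|(F-1)^{\le3}\|_2$ is negligible.*

*Proof.* The law of the $\phi_j$ depends on the circuit only through $\mu$, and $\mu$ does not depend on the false tables. So the false candidates are independent Gaussians, independent of $(a,z)$. The true candidates are $z_j=\rho_{j,w_j}$, where $w=\mu+\nu$.

All expectations in this proof refer to the reference experiment in which $\mu$ is uniform and independent of $(a,\rho,\nu)$. If $\mu$ is instead drawn with weights $W$ of average one, then $(a,z)$ has density $\mathbb E[W(\mu)\mid a,z]$.

Separating the term $\nu'=\nu$ in $P$ gives
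$$P(\mu)=L(a,z)(1+e_0),\qquad |e_0|\le\sum_{\nu'\ne\nu}h[\mu+\nu'].$$
Each $\mu+\nu'$ in this sum agrees with $w$ in fewer than $r$ coordinates. So Lemma 3.2 gives $\mathbb E[|e_0|\mid a,z]\prec\Delta$. Also $|P-1|\le\Sigma h$, so $\overline{|P-1|}\le|\mathcal E|\bar h\prec\Delta$. It follows that $W_0(\mu)=L(a,z)(1+e)$ with $|e|\le2|e_0|+2|\bar P-1|$, and that
$$|e|,\ W_0\le d^{O(1)},\qquad \mathbb E[|e|\mid a,z]\prec\Delta,\qquad \overline{|W_0-1|}\prec\Delta.$$

Define $E=\mathbb E[e\mid a,z]$ and $\mathcal RG=\mathbb E[(1+e)Y_G(\mu)\mid a,z]-G$. Then $F=\mathbb E[W_G(\mu)\mid a,z]$. Let $G\prec t$ be high-order. By the same agreement bound, only the term $\nu'=\nu$ of $\Sigma G(\mu)$ survives conditioning, so
$$\mathbb E[\Sigma G(\mu)\mid a,z]=G.$$
We also have
$$\mathbb E[\overline{\Sigma G}\mid a,z]=|\mathcal E|\sum_{|S|>r}q^{-|S|}G^{=S}\prec\Delta t.$$
By (2), $\overline{(W_0-1)\Sigma G}\prec\Delta t$. In particular $Y_G\prec t$, and (2) again gives $\mathbb E[eY_G\mid a,z]\prec\Delta t$. Together these show $\mathcal RG\prec\Delta t$.

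Now let $G\prec\Delta$. The weights $W_G$ have average one unless $\bar P<1/2$, and $W_G(\mu)\ge0$ unless $|Y_G(\mu)|>1$. Both events have negligible probability, since $\Delta\le d^{-\delta/5}$. The moments of $W_G$ are polynomially bounded, so the $L^1$ claim follows.

Finally, let $|S|\le3$. Given $(a,\rho,w_S)$, the law of $\mu$ is uniform up to a factor $1\pm d^{-\omega(1)}$, by property 2 of Proposition 2.2. So $\mathbb E_SF$ is negligibly close in $L^2$ to $\mathbb E[\overline{W_G}\mid a,z_S]$, and hence to $1$. ∎

### 3.2 Cancelling Low-Order Errors

Call $f\in L^2(\mathcal X)$ *harmless* if $\mathbb E[f\mid\zeta]=0$ and $\mathbb E[fx\mid\zeta]=0$. Equivalently, all its Hermite terms have degree at least two in the directions orthogonal to $V_s$. Call a polynomial *public* if it has the form
$$\Psi(x)=\psi(a)+\sum_{j,u}\big\langle M_j(a),\ \xi_{j,u}\xi_{j,u}^\top-I\big\rangle.$$
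Such a polynomial can be evaluated without the key. Let $\mathcal Q$ be the space of functions $\sum_j(c_j+A_j\zeta)\cdot z_j$, with $c_j\in\mathbb R^m$ and $A_j$ antisymmetric.

**Lemma 3.4.** *Let $B(a,z)$ satisfy $B=B^{\le r}\prec t$. There are a public polynomial $\Psi[B]\prec t$ of degree at most $\log d$, not depending on $s$, and a function $Q\in\mathcal Q$, such that $B-\Psi[B]-Q$ is within $L^2$ distance $d^{-\omega(1)}t$ of a harmless function.*

*Proof.* Let $f_\ell$ be the degree-$\ell$ Hermite component of a function $f$. Let $\hat f_\ell(x)=\mathbb E_{g\sim\mathcal N}f_\ell(x+g)$. This homogeneous polynomial is obtained by replacing each Hermite polynomial with its leading monomial. Give it the norm $\|\hat f_\ell\|=\|f_\ell\|_2$, which is $\sqrt{\ell!}$ times the Frobenius norm of its symmetric coefficient tensor.

In this norm, composition with a linear map $T$ costs a factor of at most $\|T\|^\ell$. Differentiating or multiplying by a coordinate costs at most $\sqrt{\ell+1}$. Expanding in a basis that contains the columns of $V_s$ shows that the distance from $f_\ell$ to the harmless functions is at most
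$$\mathrm{J}(f_\ell):=\Big(\|\hat f_\ell\circ V_s\|^2+\sum_i\|(\partial_i\hat f_\ell)\circ V_s\|^2\Big)^{1/2}.$$
The component $B^{=S}$ depends only on $(a,z_S)$, and the corresponding rows of $V_s$ have operator norm at most $\sqrt2\alpha$. Summing over $S$ gives, for $\ell\ge1$,
$$\mathrm J(B_\ell)\le d^{o(1)}\sqrt\ell\,(\sqrt2\alpha)^{\ell-1}t.\tag{4}$$
Let $\ell_0=\lceil\log d/\sqrt{\log\lambda}\rceil$. The sum of (4) over $\ell>\ell_0$ is $d^{-\omega(1)}t$. It remains to treat each degree $\ell\le\ell_0$ exactly.

The constant term and the term linear in $a$ go into $\Psi[B]$. The terms linear in $z$ go into $Q$. For $\ell\ge2$, let $X_j(\zeta)=(\nabla_{z_j}\hat B_\ell)(V_s\zeta)$. We seek a symmetric polynomial matrix $M_j$ with $M_j(\zeta)\zeta=X_j(\zeta)$.

If $\ell\ge3$, let $DX_j$ be the Jacobian and take
$$M_j=\frac1{\ell-2}\Big(DX_j+DX_j^\top-\frac{\nabla^2(\zeta\cdot X_j)}{\ell-1}\Big).$$
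Euler's identity and $\nabla(\zeta\cdot X_j)=X_j+DX_j^\top\zeta$ give $M_j\zeta=X_j$.

If $\ell=2$, write $X_j=(M_j+A_j)\zeta$ with $M_j$ symmetric and $A_j$ antisymmetric. Put $A_j'=A_j+(\beta/\alpha)^2\sum_iA_i$. The function $\sum_j(A_j'\zeta)\cdot z_j$ lies in $\mathcal Q$ and equals its own transform. On the range of $V_s$ it vanishes, and its $z_j$-gradient is $(A_j'-\beta^2\sum_iA_i')\zeta=A_j\zeta$. Move it from $B_2$ into $Q$. Afterwards $X_j=M_j\zeta$.

In both cases, define
$$\hat\Psi_\ell(x)=\psi(a/\alpha)+\frac1{2\beta}\sum_{j,u}\xi_{j,u}^\top M_j(a/\alpha)\,\xi_{j,u},\qquad \psi(\zeta)=\hat B_\ell(V_s\zeta)-\frac\beta2\sum_j\zeta\cdot X_j(\zeta).$$
The corresponding $\Psi_\ell$ is public. At $x=V_s\zeta$ we have $a=\alpha\zeta$ and $z_j=\beta\zeta$, and the false candidates are zero. So $\hat B_\ell-\hat\Psi_\ell$ vanishes there, along with its $\xi$-derivatives. Its $a$-derivatives then vanish by the chain rule. Hence $B_\ell-\Psi_\ell$ is harmless.

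The substitution $\zeta=a/\alpha$ costs at most $\alpha^{-\ell}$, so (4) gives $\|\Psi_\ell\|_2\le d^{o(1)}2^{\ell/2}t$. Since $\ell_0=o(\log d)$, hypercontractivity gives $\sum_{\ell\le\ell_0}\Psi_\ell\prec t$. ∎

The construction uses only $d^{O(\lambda)}$ Hermite coefficients of $B$, so it is fast.

**Lemma 3.5.** *For suitable $G$ and $\Psi$, Algorithm 1 is fast, and its output density is within $O(d^{-2C})$ in $L^1$ of $L(1+H)$, where $H$ is harmless and $\mathbb E[LH^2]\le d^{o(1)}\Delta^2$.*

*Proof.* For public $\Psi$, let $\Psi^*=\mathbb E[\Psi\mid a,z]$, and define
$$\mathcal M(G,\Psi)=\mathcal RG+(E+G+\mathcal RG)\Psi^*.$$
Start with $G^0=\Psi^0=0$ and $B^0=E$, and iterate:
$$G^{t+1}=G^t-(B^t)^{>r},\qquad \Psi^{t+1}=\Psi^t-\Psi[(B^t)^{\le r}],$$
$$B^{t+1}=\mathcal M(G^{t+1},\Psi^{t+1})-\mathcal M(G^t,\Psi^t).$$
By induction, using Lemmas 3.3 and 3.4, we have $B^t\prec\Delta^{t+1}$ and $G^t,\Psi^t\prec\Delta$. Stop at $T=\lceil20C/\delta\rceil$, and set $G=G^T$ and $\Psi=\Psi^T$.

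Let $\widetilde H=(1+E+G+\mathcal RG)(1+\Psi)-1$. Then $\widetilde H\prec\Delta$ and $F(1+\Psi)=L(1+\widetilde H)$. Telescoping gives
$$\widetilde H=B^T+\sum_{t<T}\Big((B^t)^{\le r}-\Psi[(B^t)^{\le r}]\Big)+(E+G+\mathcal RG)(\Psi-\Psi^*).$$
The last term has degree exactly two in the false candidates, so it is harmless. By Lemma 3.4,
$$\widetilde H=H+Q+H',\qquad H\text{ harmless},\quad Q\in\mathcal Q,\quad \|H'\|_2\le d^{-4C}.$$

We show that $Q$ is tiny by computing $\mathbb E[L(1+\widetilde H)Q]$ in two ways. First, it equals $\mathbb E[F(1+\Psi^*)Q]$. Each term of $(1+\Psi^*)Q$ involves at most three of the $z_j$. By Lemma 3.3, replacing $F$ by $1$ changes the value by $d^{-\omega(1)}\|Q\|_2$. The value is then zero, because $(c_j+A_j\zeta)\cdot z_j$ is odd in $z_j$ and $\Psi^*$ is even in $z_j$.

Second, we expand it term by term.

- Since $\mathbb E[Q\mid\zeta]=\beta\sum_jc_j\cdot\zeta$, the bound on the mean of $L$ gives $|\mathbb E[LQ]|\le d^{-4C}\|Q\|_2$.
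- Since $H$ is harmless, $\mathbb E[LHQ]=0$.
- Since $L\le d^C$, we have $|\mathbb E[LH'Q]|\le d^{-3C}\|Q\|_2$.
- By Cauchy–Schwarz and hypercontractivity, $\mathbb E[LQ^2]\ge\|Q\|_2^2-\sqrt\Delta\,\|Q\|_4^2\ge\|Q\|_2^2/2$.

It follows that $\|Q\|_2=O(d^{-3C})$. Hence $\|\widetilde H-H\|_2=O(d^{-3C})$ and $\mathbb E[L|\widetilde H-H|]=O(d^{-2C})$. The bound on $\mathbb E[LH^2]$ follows by applying (2) to $\mathbb E[L\widetilde H^2]$.

Clipping in Step 4 has a negligible effect, since $\Psi\prec\Delta$. So one round returns a point with sub-probability density within $O(d^{-2C})$ of $L(1+H)/2$. That function has total mass $1/2$, which proves the lemma. ∎

### 3.3 Hiding the Remaining Error

*Proof of Proposition 3.1.* Run Algorithm 1 independently for each $i$. Pad the outputs with Gaussians to dimension $d'$, and apply one Haar-random rotation to all of them. Let $T_1$ be the resulting isometric embedding of $\mathcal X$, and take $T_0=0$ and $\Gamma=I$.

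Replacing the output densities by the signed densities $L_i(1+H_i)$ costs $O(nd^{-2C})=o(1)$ in $L^1$. Condition on $V=T_1V_s$, which is uniform. The other $K=mkq^b=d^{o(1)}$ directions of $\mathcal X$ form a uniform orthonormal frame $U$ in $V^\perp$. Relative to $\prod_iP_{L_i,V}$, the sample has density
$$Z=\mathbb E_U\prod_i\big(1+H_i(V^\top x_i,U^\top x_i)\big).$$
Let $U'$ be an independent copy of $U$. Hermite components of degree $\ell$ in $U^\top x$ and in $U'^\top x$ have correlation at most $\|U^\top U'\|^\ell$, and components of different degrees are uncorrelated. Since $H_i$ is harmless, only degrees $\ell\ge2$ occur. Put $\vartheta=\sum_i\mathbb E[L_iH_i^2]\le d^{1-\delta+o(1)}$. Then $\mathbb EZ=1$, and
$$\mathbb EZ^2\le\mathbb E\,e^{\vartheta\|U^\top U'\|_F^2}\le\mathbb E\,e^{\vartheta K^2(U_1\cdot U_1')^2}\le\Big(1-\frac{2\vartheta K^2}{d'-m}\Big)^{-1/2}=1+o(1).$$
The second step is Jensen's inequality over the $K^2$ entries. The third compares spherical and Gaussian moments. Hence $\mathbb E|Z-1|=o(1)$. ∎

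## 4 Hardness for General Models

### 4.1 Centering

We first show that revealing a weakly correlated direction barely changes the mean.

**Lemma 4.1.** *Let $L\le d^C$ be a density with $\mathbb E|L-1|\le\Delta$, where $d^{-C}\le\Delta\le1$. Let $\kappa=d^{-\Theta(1)}$, $\|t\|\le\kappa\Lambda$, and $(1-\kappa)I\preceq\Gamma\preceq I$. Let $L'$ be the density proportional to $L(t+\Gamma\zeta)$. Then $\sup L'\le2\sup L$, $\mathbb E|L'-1|\le2\Delta$, and*
$$\|\mathrm{mean}(L)\|=\widetilde O(\Delta),\qquad \|\mathrm{mean}(L')-\mathrm{mean}(L)\|=\widetilde O(\kappa\Delta).$$

*Proof.* Let $\omega$ be the density of $\mathcal N(t,\Gamma^2)$, and let $Z=\mathbb E[L\omega]$ be the normalizing constant. On the ball of radius $2\Lambda$ we have $|\omega-1|=O(\kappa\Lambda^2)$. The complement of this ball contributes negligibly to every expectation below. The claims follow from
$$Z-1=\mathbb E[(L-1)(\omega-1)],\qquad Z\,\mathbb E|L'-1|\le\mathbb E[|L-1|\omega]+|Z-1|,$$
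$$\mathrm{mean}(L)=\mathbb E[(L-1)\zeta],\qquad Z\,\mathrm{mean}(L')=\mathbb E[(L-1)\,\omega\,\Gamma^{-1}(\zeta-t)].\qquad∎$$

The next lemma hides a known pattern of shifts along unknown directions.

**Lemma 4.2.** *Let $M\in\mathbb R^{n\times m}$, with $n,d'\ge m$ and $m^4(d'+\|M\|_F^2)=o(D)$. Given $M$, one can sample $Z\in\mathbb R^{n\times(D-d')}$ with the following property. For every $J\in\mathbb R^{d'\times m}$ with orthonormal columns, the matrix*
$$[\,G+MJ^\top,\ Z\,]\,O$$
*is within total variation distance $o(1)$ of a standard Gaussian matrix. Here $G$ is standard Gaussian, $O$ is Haar-orthogonal, and $G,Z,O$ are independent.*

*Proof.* After a known rotation of $\mathbb R^n$, only the first $m$ rows of $M$ are nonzero. Call this block $M_0$. Draw an $m\times m$ Wishart matrix $S$ with $D$ degrees of freedom. With probability $1-o(1)$, the matrix $S-d'I-M_0M_0^\top$ is positive definite. Choose the first $m$ rows of $Z$ to have this Gram matrix, and let the other rows be standard Gaussian.

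After multiplication by $O$, the last $n-m$ rows are standard Gaussian and independent of the first $m$. The law of the first $m$ rows is rotation invariant, so it is determined by the law of their Gram matrix. That matrix is $S+\Xi$, where $\Xi$ is independent of $S$ and
$$\mathbb E\|\Xi\|_F^2=O(m^2d'+m\|M\|_F^2).$$
The Wishart density is continuously differentiable, with logarithmic gradient $\frac12((D-m-1)S^{-1}-I)$. By the inverse Wishart moment formulas [vR88], each entry of this gradient has second moment $O(1/D)$. So shifting $S$ by $\Xi$ costs $O(m\|\Xi\|_F/\sqrt D)$ in total variation, which is $o(1)$ in expectation. ∎

We now define a *centering step* with parameter $\kappa=o(1)$, writing $\bar\kappa=\sqrt{1-\kappa^2}$. Suppose that $A_i$ is the law of $\zeta_i+\theta_i$, where $\zeta_i\sim L_i$ and $\theta_i$ is a known shift. Draw $a_i$ from the law of $\kappa\zeta_i+\bar\kappa g_i$, where $g_i\sim\mathcal N$ is independent. Let $A_i'$ be the law specified by the density and shift
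$$L_i'(\zeta)\propto L_i(\kappa a_i+\bar\kappa\zeta),\qquad \theta_i'=-\bar\kappa\,\mathrm{mean}(L_i).$$

**Lemma 4.3.** *Suppose that $m^4\big(d'+\kappa^{-2}\sum_i\|\mathrm{mean}(A_i)\|^2\big)=o(d'')$. If with probability $1-o(1)$ we have a generator for $(A_i')$ in dimension $d'$, then we have a generator for $(A_i)$ in dimension $d''$.*

*Proof.* We may assume $n\ge m$, by adding Gaussian examples. At a cost of $o(1)$, the given generator outputs exact samples $x_i'\sim P_{A_i',V'}$, with $V'$ uniform and independent of the $a_i$. Let $v_i=\mathrm{mean}(L_i)$, and put
$$x_i=\Big(a_i-\kappa v_i+\frac{v_i+\theta_i}{\kappa},\ x_i'\Big),\qquad V=\binom{\kappa I}{\bar\kappa V'},\qquad W=\binom{\bar\kappa I}{-\kappa V'}.$$
The density $L_i'$ is the conditional density of $\bar\kappa\zeta_i-\kappa g_i$ given $a_i$. So we may write $V'^\top x_i'=\bar\kappa\zeta_i-\kappa g_i-\bar\kappa v_i$. Substituting gives
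$$V^\top x_i=\zeta_i+\theta_i,\qquad W^\top x_i=g_i+\frac{\bar\kappa}{\kappa}(v_i+\theta_i).$$
Thus the components along $V$ have the laws $A_i$. The components orthogonal to $V$ are independent of them and form a matrix $G+MJ^\top$, where $M$ has rows $(\bar\kappa/\kappa)\,\mathrm{mean}(A_i)$.

Append the columns given by Lemma 4.2 with $D=d''-m$, and apply a Haar rotation of $\mathbb R^{d''}$. The law of this rotation is unchanged if we first apply a Haar rotation that fixes $V$. So Lemma 4.2 gives the required distribution. The norm of $T_0$ grows by at most $\kappa$. ∎

### 4.2 Proof of Theorem 1.3

Suppose that for some $c>0$ and infinitely many $d$, the algorithm achieves $\|V^\top\hat v\|\ge c$ with probability at least $c$. Choose $C$ so that $n\le d^{C-1}$ and $L_y\le d^{C-1}$. We give a fast algorithm that recovers every key with probability $c-o(1)$. With $d$ as advice, this contradicts Assumption 1.2.

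Draw labels $y_1,\dots,y_n$. Compute numbers $\Delta_i\ge d^{-C}$ with $\Delta_{y_i}\le\Delta_i\le\Delta_{y_i}+2d^{-C}$. By Markov's inequality, with probability $1-o(1)$,
$$\sum_i\Delta_i^2\le d^{1-\delta}\log d.\tag{5}$$
We now build a generator for $(L_{y_i})$ in dimension $d$.

**Heavy Examples.** Call $i$ *heavy* if $\Delta_i>d^{-\delta/4}$, and *light* otherwise. There are $n_0\le d^{1-\delta/2}\log d$ heavy indices. Draw an auxiliary uniform $V$ and generate all examples from it. Choose coordinates in which the heavy examples span the first $n_0$ axes, and write
$$V=\binom{V_1}{V'\Gamma},\qquad \Gamma=(I-V_1^\top V_1)^{1/2}.$$
With probability $1-o(1)$, the matrix $X_0$ of heavy examples has least singular value at least $\sqrt d/2$, since its part orthogonal to $V$ is Gaussian. Also $\|X_0V\|_F\le\sqrt{n_0}\Lambda$. Hence $\|V_1\|\le d^{-\delta/5}$.

Keep the heavy examples, $V_1$, and the first $n_0$ coordinates $a_i$ of each light example. Discard everything else. Given the kept data, $V'$ is uniform in dimension $d_0=d-n_0$, by rotation invariance. Given $V'$ as well, the missing parts of the light examples are independent, with laws $P_{L_i^0,V'}$, where
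$$L_i^0(\zeta)\propto L_{y_i}(V_1^\top a_i+\Gamma\zeta).$$
So it suffices to build a generator for $(L_i^0)$ in dimension $d_0$. Except with negligible probability, $\|V_1^\top a_i\|\le d^{-\delta/5}\Lambda$ for all light $i$, so Lemma 4.1 applies to them.

**Light Examples.** Start from $A_i^0=L_i^0$ with zero shift. Apply $R=\lceil16C/\delta\rceil$ centering steps, where step $t$ uses
$$\kappa_t=d^{-t\delta/4},\qquad d_t=\lfloor d/\Lambda^{5t}\rfloor.$$
Except with negligible probability, all vectors drawn in these steps have norm at most $\Lambda$. Lemma 4.1 then gives, for $0\le t\le R$ and with $\kappa_0=1$,
$$L_i^t=O(d^{C-1}),\quad \mathbb E|L_i^t-1|=O(\Delta_i),\quad \|\theta_i^t\|=\widetilde O(\Delta_i),\quad \|\mathrm{mean}(A_i^t)\|=\widetilde O(\kappa_t\Delta_i).$$
By (5), $\kappa_t^{-2}\sum_i\|\mathrm{mean}(A_i^{t-1})\|^2=\widetilde O(d^{1-\delta/2})$. So Lemma 4.3 applies at every step, with $d'=d_t$ and $d''=d_{t-1}$.

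Writing $\theta=\theta_i^R$, the law $A_i^R$ has density $L_i^R(\zeta-\theta)e^{\theta\cdot\zeta-\|\theta\|^2/2}$. Condition it on $\|\zeta\|\le2\Lambda$, which changes the law and its mean negligibly. The resulting density is at most $d^C$, is within $\widetilde O(\Delta_i)\le d^{-\delta/5}$ of $1$ in $L^1$, and has mean of norm at most $d^{-4C}$. Proposition 3.1 supplies a generator in dimension $d_R$. Undoing the steps gives a generator for $(L_{y_i})$ in dimension $d$.

**Recovering the Key.** Run the algorithm on the generated labeled examples, and let $\hat x=(\hat a,\hat\xi)=T_1^\top\hat v$. Then $\|\hat x\|\le1$. With probability $c-o(1)$ we have $\|V_s^\top\hat x\|\ge c-o(1)$. Since $\alpha=o(1)$, this implies
$$\sum_j\|\hat\xi_{j,u_j}\|\ge c\sqrt k/2.$$
Call a pair $(j,u)$ *large* if $\|\hat\xi_{j,u}\|\ge c/(4\sqrt k)$. There are at most $16k/c^2$ large pairs. The large true pairs contribute at least $c\sqrt k/4$ to the sum above. By Cauchy–Schwarz, there are at least $c^2k/16\ge r$ of them.

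Try property 4 of Proposition 2.2 on each of the $2^{O(k)}$ sets of $r$ large pairs. One attempt returns $s$ with probability $1-o(1)$. Test each candidate key by checking that $N$ fresh encryptions of zero have phases with coefficients in $[-N,N]$. Under a wrong key, the constant coefficient of each phase is uniform. So with probability $1-o(1)$, only $s$ passes. ∎

## 5 Matching Upper Bound and Applications

*Proof of Theorem 1.4.* Let $v_y=\mathrm{mean}(L_y)$, and suppose $\Delta_y>0$. Let $t$ be a point where $L_y-1$ changes sign. Then
$$|v_y|=\big|\mathbb E[(L_y-1)(\zeta-t)]\big|=\mathbb E\big[|L_y-1|\,|\zeta-t|\big].$$
Let $I$ be a half-line with endpoint $t$ that contains $0$. On $I$, both factors are nondecreasing in the distance from $t$. Chebyshev's association inequality gives
$$|v_y|\ge\mathbb E[|L_y-1|\mathbf 1_I]\cdot\mathbb E[|\zeta-t|\mid I]\ge\frac{\Delta_y}{2\sqrt{2\pi}}.$$
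Thus $\vartheta:=\mathbb E[v_y^2]\ge\Delta^2/(8\pi)$. The estimator $\frac1n\sum_iv_{y_i}x_i$ has mean $\vartheta V$. Its mean squared error is at most $\mathbb E[v_y^2\|x\|^2]/n\le2d\vartheta/n$, since $\mathbb E[\zeta^2\mid y]=O(\log d)$. By Markov's inequality, $n=O(d/\vartheta)$ examples suffice. The weights can be estimated in polynomial time. The lower bound is Theorem 1.3. ∎

*Proof of Corollary 1.5.* Let $f$ be the indicator of the smaller class, which we label $+1$. Then $\Pr[y=1]=\eta+g\le1/2$, and $L_y-1=y(1-2\eta)(f-p)/\Pr[y]$. The model is explicit, and
$$\Delta^2=\frac{4g^2(1-p)^2}{\Pr[y=1]\Pr[y=-1]}=\Theta\Big(\frac{g^2}{\eta+g}\Big).$$
This computation holds for every $p$-biased concept.

It remains to turn a hypothesis into a direction. Let $\hat f$ be the indicator that the hypothesis outputs $+1$. Error at most $\eta+(1-c)g$ means $\Pr[\hat f\ne f]\le(1-c)p$. Let $I(u)$ be the maximum of $\mathbb E[(w\cdot x)\mathbf 1_A]$ over sets $A$ of Gaussian measure at most $u$. Then $I(u)\sim u\sqrt{2\log(1/u)}$ as $u\to0$. The vector $w'=\mathbb E[\hat f(x)x]$ satisfies
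$$\|w'\|\le I(2p)=(2+o(1))I(p),\qquad w'\cdot w\ge I(p)-2I\big((1-c)p/2\big)=(c-o(1))I(p).$$
We can estimate $w'$ in polynomial time by evaluating $\hat f$ on Gaussians of our own. This gives correlation at least $c/3$ with $w$, contradicting Theorem 1.3 applied with $\delta/2$. ∎

*Proof of Corollary 1.6.* There is a single label, and $L=\mathbf 1\{\zeta\le t\}/(1-p)$ is monotone with $\Delta=2p$. So Theorem 1.4 gives the polynomial-time sample complexity.

For the statistical bound, output the normal of any halfspace of mass $p$ that contains no sample. By the $\epsilon$-net theorem, $\widetilde O(d/p)$ points ensure that it overlaps the missing halfspace in mass at least $0.99p$. This forces constant correlation between the normals. ∎

## 6 Conclusion

Under circular Ring-LWE, polynomial-time algorithms need $d^{1-o(1)}/\Delta^2$ samples in every explicit hidden-subspace model. Up to a factor $d^{o(1)}$, this determines the computational sample complexity of finding the hidden direction in all explicit monotone single-index models, including Gaussian halfspaces with RCN at every noise rate.

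Three questions remain. The first is whether circular security can be removed. The second is whether the bound persists for subexponential-time algorithms, which our reduction cannot show because its key has polylogarithmic length. The third concerns non-monotone models, where SQ lower bounds can exceed $d/\Delta^2$ and matching reductions are still to be found.
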